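\documentclass[10pt]{article}
\usepackage{mathptmx}
\usepackage{a4wide}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{An elementary proof of the additivity theorem\\ for plain Kolmogorov complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Bauwens--Shen formula $C(a,b)=K(a|C(a,b))+C(b|a,C(a,b))+O(1)$
directly from the definitions of plain and prefix-free complexity.
\end{abstract}

\vspace{1cm}

Shannon entropy is exactly additive: $H(\xi,\eta)=H(\xi)+H(\eta|\xi)$. For plain Kolmogorov
complexity $C$ the corresponding equality, due to Kolmogorov and Levin~\cite{kolm68}, holds only up
to a logarithmic term. For prefix-free complexity $K$ the error becomes bounded once $K(a)$ is added
to the condition: $K(a,b)=K(a)+K(b|a,K(a))+O(1)$, see~\cite{gacs74,chaitin75}. Bauwens and
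Shen~\cite{bs} found a formula with bounded error for $C(a,b)$ as well (Theorem~\ref{main} below).

We know of two proofs of their formula, both given in~\cite{bs}. The first relies on the coding
theorem, which relates $K$ to a priori probability. The second, suggested by G\'acs, relies on the
conditional form of the formula for $K(a,b)$ and on Levin's expression of $C$ in terms of $K$. In
this note we do without all these results. The only fact about complexity that we use is its
definition, so let us recall it.

A \emph{decompressor} is a partial computable function $D(p,z)$ of a program $p$ and a condition
$z$. Its arguments and values are binary strings; natural numbers and pairs are identified with
strings by computable bijections. It is \emph{prefix-free} if, for each $z$, no program on which it
halts is a proper prefix of another such program. Let $C_D(x|z)=\min\{|p| : D(p,z)=x\}$. We fix a
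decompressor $V$ such that $C_V\le C_D+O(1)$ for every $D$, and a prefix-free decompressor $U$ such
that $C_U\le C_D+O(1)$ for every prefix-free $D$. Then $C=C_V$ and $K=C_U$. An omitted condition is
the empty string.

\begin{theorem}[Bauwens and Shen]\label{main}
For all strings $a$ and $b$,
\begin{equation*}
  C(a,b)=K(a|C(a,b))+C(b|a,C(a,b))+O(1).
\end{equation*}
\end{theorem}

\begin{proof}
Let $n=C(a,b)$.

\emph{The $\le$-inequality.} Consider the decompressor that maps a string $0^i1pq$ of length $m$ to
the pair $(x,y)$, where $x=U(p,m)$ and $y=V(q,(x,m))$. (It tries all candidates for $p$ in parallel;
$U$ halts on at most one of them.) Any $pq$ shorter than $m$ can be padded in this way to length
$m$, so there is a constant $c\in\mathbb{N}$, independent of $a$, $b$ and $m$, such that
\begin{equation*}
  K(a|m)+C(b|a,m)<m \quad\Longrightarrow\quad C(a,b)<m+c.
\end{equation*}
Take $m=n-c$ (if $n<c$, there is nothing to prove). The conclusion is then false, so
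$K(a|n-c)+C(b|a,n-c)\ge n-c$. Since $c$ is a constant, replacing $n-c$ by $n$ in the conditions
changes both terms by $O(1)$.

\emph{The $\ge$-inequality.} Given $n$, run $V$ in parallel on all programs of length at most $n$
(with the empty condition). Whenever one of them outputs a pair $(x,y)$, append $y$ to the
\emph{list of $x$}. The lists get fewer than $2^{n+1}$ entries in total.

Regard the strings of length $n+3$, in lexicographic order, as memory cells. When the list of some
$x$ gets its $2^k$-th entry ($k=0,1,2,\ldots$), reserve the next $2^{k+1}$ cells for $x$. A list
with $N$ entries takes at most $2N+N+N/2+\cdots=4N$ cells, so the memory suffices. The cells with a
given prefix of length $n+3-k$ form a block of $2^k$ consecutive cells. These blocks tile the
memory, so one of them lies entirely in the segment just reserved. Call the prefix of the first such
block a \emph{name} of $x$. Different reservations give disjoint blocks, so no name is a prefix of
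another one or is issued twice. Hence the map that sends a name and $n$ to the owner of the name is
a prefix-free decompressor.

Now let $b$ be the $j$-th entry in the list of $a$, where $2^k\le j<2^{k+1}$. Then $a$ has a name of
length $n+3-k$, and $b$ can be computed from $a$, $n$ and the $k+1$ binary digits of $j$. Thus
\begin{equation*}
  K(a|n)+C(b|a,n)\le (n+3-k)+(k+1)+O(1)=n+O(1). \qedhere
\end{equation*}
\end{proof}

The devices used in this proof are classical, and our contribution is the shorter route. Let us say
what is borrowed and what is saved.

\begin{itemize}
\item Concatenating $p$ and $q$ and recovering the condition from the length is the idea
of~\cite{bs}. There the gap $d$ between the two sides is written in a self-delimiting code of
logarithmic length, and is then bounded by solving $d\le O(\log d)+O(1)$. Padding removes both
steps. It is familiar from the proof of Levin's formula $C(x)=\min\{i : K(x|i)\le i\}+O(1)$; for
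this formula see~\cite[Lemma~3.1.1]{lv}.

\item Sorting the simple pairs by their first component and describing $b$ by its position goes back
to Kolmogorov and Levin, and is done in~\cite{bs} too. There the sizes of the lists are turned into
a lower semicomputable semimeasure, and the coding theorem is invoked. The proof of that theorem
turns the approximations of the semimeasure back into discrete requests for codewords, bounds their
total weight, and serves them by the Kraft--Chaitin lemma~\cite{chaitin75} or a substitute for it.
We go from the lists straight to the codewords, so neither the semimeasure nor its discretization
appears.

\item Acting only at powers of two, and finding a binary block inside each of a sequence of adjacent
segments, are ideas from Shannon--Fano--Elias coding and from the standard proofs of the coding
theorem, see~\cite[Section~1.6]{gacsnotes} and~\cite[Theorem~4.3.3]{lv}. The paragraph about memory
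cells is all that remains of those proofs here.

\item G\'acs's derivation is a short calculation, but it starts from the additivity of $K$. That
result is itself proved by constructing semimeasures and applying the coding theorem. Levin's
formula and its conditional version are needed in addition.
\end{itemize}

Is it fair to count the proof of the coding theorem as part of the earlier arguments? We think so,
because Theorem~\ref{main} gives back, by counting, the case of the coding theorem that those
arguments start from. In~\cite{bs} it is applied to a semimeasure $P(x|n)$ whose nonzero values are
at least $2^{-n-1}$. The following deduction, which is not needed for Theorem~\ref{main}, shows that
every proof of the additivity formula also proves the coding theorem in this range.

\begin{proposition}
Let $P(x|n)\ge0$ be lower semicomputable, with $\sum_x P(x|n)\le1$ for every $n$. Then
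\begin{equation*}
  K(a|n)\le-\log_2P(a|n)+O(1)
\end{equation*}
for all $a$ and $n$ such that $P(a|n)\ge2^{-n-1}$. The constant depends only on $P$.
\end{proposition}

\begin{proof}
Given $n$, we can enumerate the pairs $(x,y)$ with $2^{|y|}<2^{n+2}P(x|n)$. Each $x$ is the first
component of at most $2^{n+3}P(x|n)$ of them, so there are at most $2^{n+3}$ pairs in all. The index
of such a pair, written with exactly $n+3$ bits, determines $n$ and then the pair. Hence these pairs
have plain complexity at most $n+c'$, where $c'$ depends only on $P$.

Let $l$ be the largest integer with $2^l<2^{n+2}P(a|n)$. Then $l\ge0$ by our assumption, and
$n-l\le-\log_2P(a|n)$ by maximality. There are fewer than $2^l$ programs shorter than $l$, so some
$b$ of length $l$ has $C(b|a,n)\ge l$. The pair $(a,b)$ appears in the enumeration, so
$C(a,b)=n+c'-d$ for some $d\ge0$. A program that uses the condition $C(a,b)$ can use $n$ instead if
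we prepend a self-delimiting code of $d$. Therefore Theorem~\ref{main} gives
\begin{equation*}
  K(a|n)+l\le K(a|n)+C(b|a,n)\le n+c'-d+O(\log(d+2))\le n+O(1),
\end{equation*}
and $K(a|n)\le n-l+O(1)\le-\log_2P(a|n)+O(1)$.
\end{proof}

\end{document}
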